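\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{\textbf{Sharp conditions on the output map for LMI-based detectability certificates in continuous time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust stability of continuous-time moving horizon estimation rests on a detectability property that can be verified by a pointwise linear matrix inequality (LMI), provided that the output is affine. We determine how far affinity can be relaxed if this test is to remain valid for all dynamics. On compact convex domains, the test is valid if and only if the level sets of the output are convex. A single non-convex level set admits smooth dynamics that satisfy the LMI with any prescribed rate and have two indistinguishable stable equilibria. On $\R^n$, with unconstrained inputs, additive measurement noise and fewer outputs than states, the test certifies exponential detectability if and only if the output Jacobian satisfies a reverse H\"older inequality along segments. A polynomial output satisfies this inequality only if it is an injective function of a linear output. For complete state-dependent metrics of non-positive curvature, the test forces indistinguishable solutions to converge if and only if the level sets are geodesically convex.
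\end{abstract}

\section{Introduction}

Guarantees for nonlinear state estimators presuppose detectability, so their usefulness depends on methods for checking it. For moving horizon estimation (MHE) in continuous time, the relevant notion is incremental integral input/output-to-state stability (i-iIOSS) \cite{SM2}. Schiller and M\"uller \cite{SM} showed that a quadratically bounded i-iIOSS Lyapunov function yields a robustly stable MHE scheme, and that such a function can be obtained from an LMI in the Jacobians of the system. The second result assumes an affine output, which is described there as a technical requirement. It excludes saturating sensors, mole fractions, bearings and ranges. The LMI itself makes sense for any differentiable output, and we ask for which outputs it still proves detectability.

The discrete-time test in \cite{SMKZM} restricts the output in a similar way, and \cite{SSLM} relates the continuous-time LMI to discretized models. The closest work on nonlinear outputs is that of Sanfelice and Praly \cite{SP1,SP2,SP3}. They show that a Riemannian version of the LMI yields locally convergent observers. It yields semiglobal ones if the output is also geodesically monotone, a property that implies geodesically convex level sets. They also prove that this convexity is necessary for an observer with an infinite gain margin in the given metric. The insight that convexity of level sets matters is therefore theirs. Their necessity results concern a particular class of observers, cf.\ \cite[Sec.~III-A]{SP3}, and do not say whether other estimators, such as MHE, could succeed without convexity.

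In this paper, we give necessary and sufficient conditions on the output, with counterexamples that apply to estimators of any structure. The sufficiency proofs integrate the LMI along a segment or geodesic and are close to the arguments in \cite{SM,SP1}. The main contribution is the converse direction: integrating along a segment loses nothing (Proposition~\ref{prop:sharp}). On compact convex domains, it follows that the test is valid exactly for outputs with convex level sets (Theorem~\ref{thm:compact}). For all other outputs, every local test either rejects a quadratically detectable system or accepts an undetectable one (Proposition~\ref{prop:local}).

On $\R^n$, convexity no longer suffices for an exponential i-iIOSS bound with quadratic gains. For unconstrained inputs, additive measurement noise and fewer outputs than states, the exact condition is a reverse H\"older inequality (Theorem~\ref{thm:global}). It admits $\tanh x_1$ and $x_1^3$ but not $\sinh x_1$, although all three have the same level sets. Finally, we treat complete metrics of non-positive curvature (Theorem~\ref{thm:riem}). As a consequence, the state-dependent version of the test is invalid for every linear output that is neither zero nor injective.

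Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:constant} deals with constant metrics and Section~\ref{sec:riem} with state-dependent ones. Section~\ref{sec:example} contains two examples that can be checked by hand.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$ for $P\succ0$, and $F'$ for the Jacobian of a map $F$. Smooth means $C^\infty$. For two points or solutions, the prefix $\Delta$ denotes the difference of the corresponding values. We will use the compactness argument behind Finsler's lemma: for continuous functions $\alpha$ and $\beta\geq0$ on a compact set,
\begin{equation}\label{eq:finsler}
\alpha<0\text{ wherever }\beta=0\quad\Longrightarrow\quad\alpha\leq M\beta\text{ for all large }M.
\end{equation}
Indeed, $\beta$ is bounded away from zero on the compact set $\{\alpha\geq0\}$.

\subsection{Problem setup}

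The systems under study are
\begin{equation}\label{eq:sys}
\dot x=f(x,u,w),\qquad y=h(x,u,w),
\end{equation}
with state $x\in\X\subseteq\R^n$, known input $u\in\U\subseteq\R^m$, disturbance $w\in\W\subseteq\R^q$ and output $y\in\R^p$. Input signals are measurable and locally essentially bounded. The sets $\X$ and $\W$ are closed and convex, $\X$ has non-empty interior, and $0\in\W$. The maps $f$ and $h$ are $C^1$ on $\R^{n+m+q}$; maps given only near $\X\times\U\times\W$ are extended by a cutoff.

We call $f$ \emph{admissible} if all solutions starting in $\X$ exist for all $t\geq0$ and stay in $\X$. For compact $\X$, Nagumo's theorem \cite{Bl} says that this holds if and only if $f(x,u,w)$ lies in the tangent cone of $\X$ at $x$ throughout $\X\times\U\times\W$. This cone is convex and contains $x_0-x$ for all $x_0\in\X$.

Let $A,B$ and $C,D$ be the Jacobians of $f$ and $h$ with respect to $x,w$. Written as a quadratic form, the LMI of \cite{SM} asks for $P,Q,R\succ0$ and a rate $\kappa>0$ such that
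\begin{equation}\label{eq:LMI}
2\xi^\top P(A\xi+B\omega)+\kappa|\xi|_P^2\leq|\omega|_Q^2+|C\xi+D\omega|_R^2
\end{equation}
on $\X\times\U\times\W$ for all $\xi\in\R^n$ and $\omega\in\R^q$.

\begin{definition}[Detectability]\label{def:det}
System \eqref{eq:sys} is \emph{$P$-detectable} if there are $Q,R\succ0$ and $\kappa>0$ with
\begin{equation}\label{eq:inc}
2\Delta x^\top P\Delta f+\kappa|\Delta x|_P^2\leq|\Delta w|_Q^2+|\Delta h|_R^2
\end{equation}
for all pairs $(x_1,u,w_1),(x_2,u,w_2)\in\X\times\U\times\W$. It is \emph{exponentially detectable} if there are $c>0$ and $\lambda\in(0,1)$ such that any two solutions with the same $u$ satisfy
\begin{equation}\label{eq:exp}
|\Delta x(t)|^2\leq c\lambda^t|\Delta x(0)|^2+c\int_0^t\lambda^{t-s}\big(|\Delta w(s)|^2+|\Delta y(s)|^2\big)\,ds,\qquad t\geq0.
\end{equation}
It is \emph{detectable} if $\Delta x(t)\to0$ for any two solutions with the same $u$, $w$ and $y$.
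\end{definition}

Each property implies the next. Inequality \eqref{eq:inc} states that $|x_1-x_2|_P^2$ is an i-iIOSS Lyapunov function with $\lambda=e^{-\kappa}$. The detectability assumption of \cite{SM}, which allows any quadratically bounded Lyapunov function with quadratic supply, lies between \eqref{eq:inc} and \eqref{eq:exp}. By \cite[Th.~2]{SM}, \eqref{eq:LMI} implies \eqref{eq:inc} with the same constants if $h$ is affine in $(x,w)$.

\begin{definition}[Estimator]\label{def:est}
Let $\mathcal T\subseteq[0,\infty)$ be unbounded. An \emph{estimator} is any rule that produces $\hat x(t)$, $t\in\mathcal T$, from an initial guess $\hat\chi$ and the signals $u,y$ on $[0,t]$. It is \emph{robustly globally exponentially stable (RGES) with quadratic gain} if there are $c>0$ and $\lambda\in(0,1)$ such that, for all solutions and all $\hat\chi\in\X$,
\begin{equation}\label{eq:RGES}
|x(t)-\hat x(t)|^2\leq c\lambda^t|x(0)-\hat\chi|^2+c\int_0^t\lambda^{t-s}|w(s)|^2\,ds,\qquad t\in\mathcal T.
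\end{equation}
\end{definition}

This is the type of bound established for MHE in \cite[Th.~1]{SM}.

\section{Constant metrics}\label{sec:constant}

\subsection{What the LMI implies for two states}

We first leave out the inputs. For $C^1$ maps $F:\R^n\to\R^n$ and $g:\R^n\to\R^p$, the LMI reads
\begin{equation}\label{eq:L0}
2\xi^\top PF'(x)\xi+\kappa|\xi|_P^2\leq|g'(x)\xi|_R^2,\qquad\xi\in\R^n.
\end{equation}
Given points $a,b$, we always write $v=b-a$. If \eqref{eq:L0} holds on the segment $[a,b]$, then integrating it with $\xi=v$ gives
\begin{equation}\label{eq:seg}
2v^\top P\big(F(b)-F(a)\big)+\kappa|v|_P^2\leq E_R(a,b):=\int_0^1|g'(a+sv)v|_R^2\,ds.
\end{equation}
Since $\Delta g=g(b)-g(a)$ is the mean of $g'(a+sv)v$ over $s\in[0,1]$, we have
\begin{equation}\label{eq:var}
E_R(a,b)=|\Delta g|_R^2+\int_0^1|g'(a+sv)v-\Delta g|_R^2\,ds.
\end{equation}
The last term vanishes for affine outputs. The derivation of \eqref{eq:seg} uses the LMI on one segment and in one direction only, so one might hope to remove this term by using it elsewhere. This is impossible.

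\begin{proposition}[The segment bound is sharp]\label{prop:sharp}
Fix $g\in C^1$, $P,R\succ0$ and $\kappa>0$. Let $\mathcal F$ be the set of smooth, globally Lipschitz vector fields that satisfy \eqref{eq:L0} on all of $\R^n$ and leave $\X$ forward invariant.
\begin{enumerate}
\item[(a)] For distinct $a,b$ in the interior of $\X$,
\[
\sup_{F\in\mathcal F}\,2v^\top P\big(F(b)-F(a)\big)=E_R(a,b)-\kappa|v|_P^2.
\]
\item[(b)] If $a,b\in\X$ and $E_R(a,b)>\kappa|v|_P^2$, then $a$ and $b$ are both exponentially stable equilibria of some $F\in\mathcal F$.
\end{enumerate}
\end{proposition}

The construction is given in Appendix~\ref{app:sharp}. It stretches a thin tube around $[a,b]$ wherever the output varies, and absorbs the resulting shear by strong contraction towards the axis of the tube.

\subsection{Compact domains}

\begin{assumption}\label{ass:compact}
The sets $\X$, $\U$ and $\W$ are compact.
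\end{assumption}

In this case, disturbances only cost an arbitrarily small part of the rate.

\begin{lemma}\label{lem:dist}
Let Assumption~\ref{ass:compact} hold and $0<\tilde\kappa<\kappa$. If \eqref{eq:LMI} holds for $\omega=0$, then it holds for all $\omega$ with the same $P,R$, the rate $\tilde\kappa$ and some $Q$. The same is true of \eqref{eq:inc} if it holds for $w_1=w_2$.
\end{lemma}

\begin{proof}
The Jacobians are bounded. Passing from $\omega=0$ to general $\omega$ therefore increases $2\xi^\top P(A\xi+B\omega)-|C\xi+D\omega|_R^2$ by at most
\[
c|\xi|_P|\omega|\leq(\kappa-\tilde\kappa)|\xi|_P^2+\frac{c^2}{4(\kappa-\tilde\kappa)}|\omega|^2
\]
for some $c>0$. For \eqref{eq:inc}, the same estimate holds with $\Delta x,\Delta w$ in place of $\xi,\omega$, because $f$ and $h$ are Lipschitz on $\X\times\U\times\W$.
\end{proof}

\begin{theorem}[Convex level sets]\label{thm:compact}
Let Assumption~\ref{ass:compact} hold, and fix $h$ and $P\succ0$. The following are equivalent.
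\begin{enumerate}
\item[(i)] The set $\{x\in\X:h(x,u,w)=y\}$ is convex for all $u\in\U$, $w\in\W$ and $y\in\R^p$.
\item[(ii)] For every admissible $f$ satisfying \eqref{eq:LMI} with some $Q,R,\kappa$, the system is $P$-detectable.
\item[(iii)] For every admissible $f$ satisfying \eqref{eq:LMI} with some $Q,R,\kappa$, the system is detectable.
\end{enumerate}
If (i) holds, any rate below $\kappa$ can be achieved in (ii). If (i) fails at $(u_0,w_0)$, then for every $\kappa>0$ there is a smooth admissible $f$ that satisfies \eqref{eq:LMI} with this rate and has, for the constant inputs $(u_0,w_0)$, two distinct exponentially stable equilibria in $\X$ with the same output.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Fix $\varepsilon\in(0,\kappa)$. Consider the compact set of tuples $(a,b,\nu,u,w)$ with $a,b\in\X$, $u\in\U$, $w\in\W$, $|\nu|_P=1$ and $v=|v|_P\nu$. On this set, the functions
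\[
\alpha=\int_0^1|C(a+sv,u,w)\nu|_R^2\,ds-\varepsilon,\qquad
\beta=\Big|\int_0^1C(a+sv,u,w)\nu\,ds\Big|_R^2
\]
are continuous. Suppose that $\beta=0$. If $a=b$, then $\alpha=\beta-\varepsilon<0$. If $a\neq b$, then $h(a,u,w)=h(b,u,w)$. By (i), $h(\cdot,u,w)$ is constant on $[a,b]$, so again $\alpha=-\varepsilon$. Hence $\alpha\leq M\beta$ by \eqref{eq:finsler}. Multiplying by $|v|_P^2$ gives, for $g=h(\cdot,u,w)$,
\[
E_R(a,b)\leq M|\Delta g|_R^2+\varepsilon|v|_P^2,
\]
with $M$ independent of $a,b,u,w$. By \eqref{eq:seg} with $F=f(\cdot,u,w)$, inequality \eqref{eq:inc} holds for $w_1=w_2$ with weight $MR$ and rate $\kappa-\varepsilon$. Lemma~\ref{lem:dist} gives (ii) and the claim on the rate.

(ii)$\Rightarrow$(iii) is immediate. It remains to construct the counterexample, which also proves (iii)$\Rightarrow$(i).

Let $g=h(\cdot,u_0,w_0)$ have a non-convex level set in $\X$. Then there are $a,b\in\X$ with $g(a)=g(b)$ such that $g$ is not constant on $[a,b]$. Thus $E_I(a,b)>0$, and we can choose $R$ with $E_R(a,b)>3\kappa|v|_P^2$. Let $F$ be the field from Proposition~\ref{prop:sharp}(b) for the rate $3\kappa$. By uniform continuity of $C$, this field satisfies \eqref{eq:L0} on $\X$ with rate $2\kappa$ and output $h(\cdot,u,w)$ for all $(u,w)$ in a neighborhood of $(u_0,w_0)$. Take a smooth function $\vartheta$ with values in $[0,1]$, supported in that neighborhood, with $\vartheta(u_0,w_0)=1$. Set
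\[
f(x,u,w)=\vartheta(u,w)F(x)+\big(1-\vartheta(u,w)\big)\,\kappa\,(a-x).
\]
This field satisfies the tangent cone condition and is therefore admissible. The field $\kappa(a-x)$ satisfies \eqref{eq:L0} with rate $2\kappa$ for any output, and \eqref{eq:L0} is preserved under convex combinations of Jacobians. So $f$ satisfies \eqref{eq:LMI} for $\omega=0$ with rate $2\kappa$, and for all $\omega$ with rate $\kappa$ by Lemma~\ref{lem:dist}. Since $f(\cdot,u_0,w_0)=F$, the points $a$ and $b$ are the required equilibria.
\end{proof}

If $w_0=0$, the two equilibria produce identical noise-free data. No estimator can then converge to both, whatever its cost function or horizon. We next show that this failure is not specific to the form of the LMI.

\begin{proposition}[The LMI is local $P$-detectability]\label{prop:local}
Let Assumption~\ref{ass:compact} hold, and fix $h$ and $P\succ0$. An admissible $f$ satisfies \eqref{eq:LMI} with some $Q,R,\kappa$ if and only if each $x_0\in\X$ has an open neighborhood $\mathcal N$ such that $f$ coincides on $\mathcal N\times\U\times\W$ with an admissible $\tilde f$ for which $(\tilde f,h)$ is $P$-detectable.
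\end{proposition}

See Appendix~\ref{app:local} for the proof.

\begin{remark}[Other local tests]
Consider a test that inspects $f$ in an arbitrarily small neighborhood of each state and accepts if every inspection succeeds. Pointwise conditions on derivatives of any order are of this type. If the test accepts all $P$-detectable systems with output $h$, then by Proposition~\ref{prop:local} it accepts every admissible solution of the LMI. This leaves two cases. If the level sets are convex, the LMI characterizes $P$-detectability. If they are not, no local test does.
\end{remark}

\begin{remark}[Discrete time]
In discrete time, the analogue of \eqref{eq:L0} is $|F'\xi|_P^2\leq\eta|\xi|_P^2+|g'\xi|_R^2$ with $\eta<1$. Suppose that any two points $a,b$ of a level set can be joined within it by a piecewise $C^1$ curve of $P$-length at most $\ell|v|_P$. Then $|F(b)-F(a)|_P\leq\sqrt\eta\,\ell|v|_P$, so indistinguishable solutions converge whenever $\eta\ell^2<1$. A good rate thus compensates for curved level sets. By Theorem~\ref{thm:compact}, no rate does so in continuous time.
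\end{remark}

\subsection{Unbounded domains}

\begin{assumption}\label{ass:global}
We have $\X=\R^n$, $\U=\R^m$ with $m\geq1$, and $\W=\R^q$. The output is $h(x,u,w)=g(x)+Dw$ with a constant matrix $D$ of rank $p$, where $1\leq p<n$.
\end{assumption}

The relevant condition is now quantitative: for every $\varepsilon>0$ there is $K>0$ such that
\begin{equation}\label{eq:RH}
\int_0^1|g'(a+sv)v|^2\,ds\leq K\,\Big|\int_0^1g'(a+sv)v\,ds\Big|^2+\varepsilon|v|^2\qquad\text{for all }a,v\in\R^n.\tag{RH}
\end{equation}
In short, $E_I(a,b)\leq K|\Delta g|^2+\varepsilon|v|^2$. Up to the last term, this is a vector-valued version of the reverse H\"older inequalities studied by Gehring \cite{Ge}. Taking $\Delta g=0$ and letting $\varepsilon\to0$ shows that \eqref{eq:RH} implies convex level sets.

\begin{theorem}[Reverse H\"older inequality]\label{thm:global}
Let Assumption~\ref{ass:global} hold and fix $P\succ0$. The following are equivalent.
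\begin{enumerate}
\item[(i)] The map $g$ satisfies \eqref{eq:RH}.
\item[(ii)] For every admissible $f$ satisfying \eqref{eq:LMI} with some $Q,R,\kappa$, the system is $P$-detectable.
\item[(iii)] For every admissible $f$ satisfying \eqref{eq:LMI} with some $Q,R,\kappa$, the system is exponentially detectable.
\end{enumerate}
If (i) fails, then for every $\kappa>0$ there is a smooth admissible $f$ that satisfies \eqref{eq:LMI} with this rate and for which no estimator is RGES with quadratic gain.
\end{theorem}

The proof is in Appendix~\ref{app:global}. The counterexample keeps two solutions apart by alternating between two locations. On a segment that violates \eqref{eq:RH}, their distance grows quickly while the output reveals little. Inside a level set, their distance decays slowly while the output reveals nothing. The LMI does not restrict the speed of rigid motions, so the pair can be moved between the two locations almost instantly.

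The next result, proved in Appendix~\ref{app:rigid}, shows how close \eqref{eq:RH} is to affinity. Part (c) says that the exact conclusion of \cite[Th.~2]{SM} characterizes affine outputs.

\begin{proposition}[Structure of the outputs]\label{prop:rigid}
Let Assumption~\ref{ass:global} hold.
\begin{enumerate}
\item[(a)] If $p=1$, then \eqref{eq:RH} holds if and only if $g(x)=\varphi(c^\top x)$ for a unit vector $c$ and a monotone $\varphi\in C^1(\R)$ that itself satisfies \eqref{eq:RH}.
\item[(b)] If $g$ is a non-constant polynomial map satisfying \eqref{eq:RH}, then its degree is odd, and $g(x)=\varphi(C_0x)$ for a matrix $C_0$ and an injective polynomial map $\varphi$.
\item[(c)] Fix $P,Q,R\succ0$ and $\kappa>0$. Then \eqref{eq:LMI} implies \eqref{eq:inc} with these same constants for every admissible $f$ if and only if $g$ is affine.
\end{enumerate}
\end{proposition}

\begin{remark}[Sensor characteristics]
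A monotone $\varphi$ with Lipschitz constant $L$ satisfies \eqref{eq:RH}, since $E_I\leq L|v||\Delta\varphi|$. So does a monotone polynomial, since the $L^1$ and $L^2$ norms on $[0,1]$ are equivalent on polynomials of bounded degree. In contrast, $\varphi=\sinh$ has
\[
E_I(0,r)=r\int_0^r\cosh^2s\,ds\geq\frac r2\sinh^2r,
\]
while the right-hand side of \eqref{eq:RH} is at most $(K+\varepsilon)\sinh^2r$. Hence it violates \eqref{eq:RH}.
\end{remark}

\section{State-dependent metrics}\label{sec:riem}

Contraction methods often allow $P$ to depend on the state. For the autonomous system $\dot x=F(x)$, $y=g(x)$ on $\R^n$, the test becomes
\begin{equation}\label{eq:LR}
\sum_{i=1}^nF_i\frac{\partial P}{\partial x_i}+PF'+F'^\top P+\kappa P\preceq g'^\top Rg'.
\end{equation}
This is the differential detectability condition of \cite{SP1,SP3} with a constant multiplier. It also appears in \cite{MS} as the dual of a control contraction metric.

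\begin{theorem}[Geodesically convex level sets]\label{thm:riem}
Let $P(\cdot)$ be a smooth, complete Riemannian metric on $\R^n$ with non-positive sectional curvature and distance $d$, and let $g$ be $C^1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Each level set of $g$ contains the geodesic segment between any two of its points.
\item[(ii)] For every smooth, forward complete $F$ satisfying \eqref{eq:LR} on $\R^n$ with some $R\succ0$ and $\kappa>0$, any two solutions with the same output satisfy $d(x_1(t),x_2(t))\to0$.
\end{enumerate}
If (i) fails, then for every $\kappa>0$ some such $F$ has two distinct equilibria with the same output.
\end{theorem}

Appendix~\ref{app:riem} contains the proof. The theorem shows that a linear output does not make the test valid once the metric varies, even slightly.

\begin{corollary}
Let $g(x)=C_0x$ with $0<\operatorname{rank}C_0<n$, and let $\kappa>0$. There are a flat metric $P(\cdot)$ and a smooth, forward complete $F$ that satisfy \eqref{eq:LR} for some $R\succ0$, such that $F$ has two distinct equilibria with the same output. The metric equals $I$ outside the unit ball and can be chosen arbitrarily close to $I$ in any $C^k$ norm.
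\end{corollary}

\begin{proof}
Choose a unit vector $b\in\ker C_0$, a vector $\nu\notin\ker C_0$, and a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$. For small $\varepsilon>0$, the map $\Psi(x)=x+\varepsilon\psi(x)\nu$ is a diffeomorphism. Let $P$ be the image of the Euclidean metric under $\Psi$. It is flat and complete, and its geodesics are the images of lines. The geodesic from $-b$ to $b$ passes through $\varepsilon\nu\notin\ker C_0$, so Theorem~\ref{thm:riem} applies.
\end{proof}

\section{Examples}\label{sec:example}

The condition of Theorem~\ref{thm:compact} holds for monotone functions of a linear form, for ratios of affine functions, and for bearings $(x-u)/|x-u|$, on domains that avoid their singularities. It also holds for any stack of these outputs. For $n\geq2$, it fails for a single range $|x|$ and for the product $x_1x_2$. In both examples below, $\W$ is a compact interval.

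First, take the batch reactor used in \cite{SM}, with measurement noise only and with a mole fraction measured instead of the sum of the states:
\[
\dot x=(k_1x_1^2-k_2x_2)\begin{bmatrix}-2\\1\end{bmatrix},\qquad y=\frac{x_1}{x_1+x_2}+w,\qquad k_1=0.16,\quad k_2=0.0064.
\]
The polytope $\X=\{x:x_1\geq\frac14,\ x_2\geq0,\ 4\leq x_1+2x_2\leq6\}$ is forward invariant. Indeed, $x_1+2x_2$ is conserved, $\dot x_2>0$ where $x_2=0$, and $\dot x_1>0$ where $x_1=\frac14$, since $x_2\geq\frac{15}8$ there. The kernel of $C(x)$ is spanned by $x$. For $P=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, we obtain
\[
x^\top PA(x)x=-(3x_1+x_2)(2k_1x_1^2-k_2x_2)<0\quad\text{on }\X,
\]
because $2k_1x_1^2\geq0.02$ and $k_2x_2\leq0.0184$. By compactness, \eqref{eq:finsler} and Lemma~\ref{lem:dist}, the LMI is feasible for small $\kappa$. The level sets are pieces of rays, so Theorem~\ref{thm:compact} shows that the system is $P$-detectable. It therefore satisfies the detectability assumption of \cite[Th.~1]{SM}, although its output is not affine.

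Second, consider
\[
\dot x_1=x_1^3-x_1,\qquad\dot x_2=-3x_2,\qquad y=x_1^2+x_2+w
\]
on the invariant box $[-1,1]^2$. Here $C\xi=2x_1\xi_1+\xi_2$, and
\[
2\xi^\top A\xi+2|\xi|^2=\tfrac32(C\xi-\xi_2)^2-4\xi_2^2\leq3(C\xi)^2\leq6\omega^2+6(C\xi+\omega)^2.
\]
Thus \eqref{eq:LMI} holds with $P=I$, $\kappa=2$ and $Q=R=6$. The output has no critical points, yet the equilibria $(\pm1,0)$ are indistinguishable.

\section{Conclusion}

On compact convex domains, the affinity assumption in the LMI test of \cite{SM} can be weakened to convexity of the level sets, and no further. In the unconstrained setting of Assumption~\ref{ass:global}, the corresponding limit for exponential detectability is the reverse H\"older inequality.

These results concern validity for all dynamics. A particular system with non-convex level sets may well be detectable, but the LMI alone does not prove it. The counterexample in Theorem~\ref{thm:global} uses a known input, and we have not determined the exact condition for autonomous systems on $\R^n$. Metrics with positive curvature are also not covered.

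\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
The upper bound in (a) is \eqref{eq:seg}. After an affine change of coordinates and replacing $g$ by $R^{1/2}g$, we may assume that $P=I$, $R=I$, $a=0$ and $b=re_1$ with $r>0$. Write $x=(s,z)$ and $\xi=(\sigma,\zeta)$ in $\R\times\R^{n-1}$; for $n=1$, omit $z$ and $\zeta$. With $\alpha(s)=|\partial_sg(s,0)|^2$, we have $E:=E_I(a,b)=r\int_0^r\alpha$.

\emph{Step 1: a field satisfying the LMI.} Fix $\eta>0$. Choose a smooth $\beta$ supported in $(0,r)$ with $0\leq\beta\leq\alpha$ and $\int_0^r\beta\geq\int_0^r\alpha-\eta$. Choose $\delta>0$ such that $|\partial_sg(s,z)|^2\geq\alpha(s)-\eta$ on the tube $\mathcal S=[0,r]\times\{|z|\leq\delta\}$. Let $L$ bound the norm of $g'$ on $\mathcal S$. Let $\psi(z)\in[0,1]$ be smooth and supported in $\{|z|\leq\delta\}$, with $\psi(0)=1$. Then, for all $x$ and $\xi$,
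\begin{equation}\label{eq:lower}
|g'(x)\xi|^2\geq\big(\psi(z)\beta(s)-\eta\big)\sigma^2-2L^2|\sigma||\zeta|.
\end{equation}
On $\mathcal S$, this follows by expanding the square. Outside $\mathcal S$, we have $\psi\beta=0$, so the right-hand side is non-positive.

Define the bounded function $\phi(s)=\int_0^s\beta-\frac12\int_0^r\beta$, and put
\[
H(s,z)=\tfrac12\big[\psi(z)\phi(s)-(\kappa+2\eta)(s-r/2)\big],\qquad F_0(s,z)=\big(H(s,z),\,-Mz\big).
\]
Differentiation gives
\[
2\xi^\top F_0'\xi+\kappa|\xi|^2=(\psi\beta-2\eta)\sigma^2+\phi\,\sigma\,\psi'\zeta-(2M-\kappa)|\zeta|^2.
\]
Subtracting \eqref{eq:lower} and setting $c=2L^2+\sup|\phi|\sup|\psi'|$, we obtain
\[
2\xi^\top F_0'\xi+\kappa|\xi|^2-|g'\xi|^2\leq-\eta\sigma^2+c|\sigma||\zeta|-(2M-\kappa)|\zeta|^2.
\]
Hence $F_0$ satisfies \eqref{eq:L0} on $\R^n$ whenever $2M\geq\kappa+c^2/(4\eta)$. Moreover, $H(b)=-H(a)=H_0$, where
\begin{equation}\label{eq:H0}
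4rH_0=r\int_0^r\beta-(\kappa+2\eta)r^2\geq E-\kappa r^2-\eta(r+2r^2).
\end{equation}

\emph{Step 2: invariance.} Let $J\supseteq[0,r]$ be a compact interval with $J\times\{0\}\subseteq\X$, and let $\sat:\R\to J$ be smooth with $0\leq\sat'\leq1$. Define
\[
\Phi(x)=\sat\big(s+H(x)/M\big)\,e_1,\qquad F(x)=M\big(\Phi(x)-x\big).
\]
With $\theta=\sat'(s+H/M)\in[0,1]$, we have $F'=\theta F_0'+(1-\theta)(-MI)$. Both $F_0'$ and $-MI$ are bounded and satisfy \eqref{eq:L0}, so the same holds for $F'$. Solutions obey
\[
x(t)=e^{-Mt}x(0)+\int_0^tMe^{-M(t-\tau)}\Phi(x(\tau))\,d\tau.
\]
For $x(0)\in\X$, this is an average of points of the closed convex set $\X$. Therefore $F\in\mathcal F$.

\emph{Step 3: choice of the saturation.} In case (a), we can take $J$ to be a neighborhood of $[0,r]$ and $\sat$ to be the identity near $[0,r]$. For large $M$, we then have $F(a)=-H_0e_1$ and $F(b)=H_0e_1$, so $2v^\top(F(b)-F(a))=4rH_0$. Letting $\eta\to0$ in \eqref{eq:H0} proves (a).

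In case (b), choose $\eta$ so small that $H_0>0$, fix $M$ as in Step~1, and take $J=[0,r]$. Let $\sat=0$ to the left of $-H_0/(2M)$ and $\sat=r$ to the right of $r+H_0/(2M)$. This is compatible with $\sat'\leq1$, since the interval in between is longer than $r$. Then $F(x)=M(a-x)$ near $a$ and $F(x)=M(b-x)$ near $b$, which proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
Suppose that the fields $\tilde f$ exist. In \eqref{eq:inc} for $\tilde f$, take $w_1=w_2$, an interior point $x_2$ and $x_1=x_2+t\xi$. Dividing by $t^2$ and letting $t\to0$ gives \eqref{eq:LMI} for $\omega=0$, which extends to $\X$ by continuity. The same inequality then holds for $f$ on $\mathcal N\cap\X$. Cover $\X$ by finitely many such neighborhoods, take the smallest rate and the sum of the weights $R$, and apply Lemma~\ref{lem:dist}.

Conversely, let $f$ satisfy \eqref{eq:LMI} and fix $x_0\in\X$. Let $\mathcal B_\delta$ be the closed $P$-ball of radius $\delta$ around $x_0$. All estimates below refer to $g=h(\cdot,u,w)$ and are uniform in $(u,w)$. By \eqref{eq:var} and uniform continuity of $C$, there is $\delta>0$ with
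\begin{equation}\label{eq:near}
E_R(a,b)\leq|\Delta g|_R^2+\tfrac\kappa2|v|_P^2\qquad\text{for }a,b\in\X\cap\mathcal B_{4\delta}.
\end{equation}
Choose $M>0$ such that $E_R(a,b)\leq\frac23M|v|_P^2$ for all $a,b\in\X$. Let $\theta$ be smooth and non-decreasing, with $\theta=0$ on $[0,\delta]$ and $\theta=1$ on $[2\delta,\infty)$. Set
\[
V(x)=\theta(|x-x_0|_P)(x-x_0),\qquad\tilde f=f-MV.
\]
Then $\tilde f$ satisfies the tangent cone condition and equals $f$ for $x\in\mathcal B_\delta$. Also, $\xi^\top PV'\xi\geq\theta|\xi|_P^2$, since $\theta'\geq0$. For equal disturbances, \eqref{eq:seg} gives
\[
2v^\top P\Delta\tilde f+\kappa|v|_P^2\leq E_R(a,b)-2M|v|_P^2\int_0^1\theta(|a+sv-x_0|_P)\,ds.
\]
If $a,b\in\mathcal B_{4\delta}$, we bound the right-hand side by \eqref{eq:near}. Otherwise, at least one third of $[a,b]$ lies outside $\mathcal B_{2\delta}$. Indeed, if the segment meets this ball, the part inside has $P$-length at most $4\delta$ and the part outside at least $2\delta$. The right-hand side is then non-positive. In both cases, \eqref{eq:inc} holds for $w_1=w_2$ with rate $\kappa/2$, and Lemma~\ref{lem:dist} shows that $(\tilde f,h)$ is $P$-detectable.
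\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

\begin{proof}
Condition \eqref{eq:RH} is invariant under linear changes of coordinates, so we assume $P=I$.

(i)$\Rightarrow$(ii). Integrate \eqref{eq:LMI} along the segment between $(x_1,w_1)$ and $(x_2,w_2)$, with $\xi=\Delta x$ and $\omega=\Delta w$. For a constant $c$ depending only on $Q,R,D$, this yields
\[
2\Delta x^\top\Delta f+\kappa|\Delta x|^2\leq c|\Delta w|^2+cE_I(x_1,x_2).
\]
Now use \eqref{eq:RH} with $\varepsilon<\kappa/c$, together with $|\Delta g|^2\leq2|\Delta h|^2+2|D\Delta w|^2$. This gives \eqref{eq:inc}. The implication (ii)$\Rightarrow$(iii) follows by integrating \eqref{eq:inc} along solutions.

Assume from now on that \eqref{eq:RH} fails for some $\varepsilon>0$, and fix $\kappa>0$.

\emph{Claim.} There are $R_0\succ0$ and a smooth admissible $f(x,u)$, independent of $w$, such that each $f(\cdot,u)$ satisfies \eqref{eq:L0} with weight $R_0$, and the following holds. For every integer $k\geq1$, some input generates two solutions with $|\Delta x(t)|\geq|\Delta x(0)|=:r>0$ and
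\begin{equation}\label{eq:claim}
\int_0^t\lambda^{t-s}|\Delta g(s)|^2\,ds\leq\frac{2\varepsilon r^2}{k(1-\lambda)}\qquad\text{for all }t\geq0,\ \lambda\in(0,1).
\end{equation}

\emph{The claim implies the theorem.} We have $|C\xi|_{R_0}^2\leq2|C\xi+D\omega|_{R_0}^2+2|D\omega|_{R_0}^2$. Hence \eqref{eq:LMI} holds with $R=2R_0$ and any $Q\succ2D^\top R_0D$. If \eqref{eq:exp} were true, taking $w_1=w_2=0$ and dividing by $r^2$ would give
\[
1\leq c\lambda^t+\frac{2c\varepsilon}{k(1-\lambda)},
\]
which is false for large $t$ and $k$. So (iii) fails.

Next, suppose that an estimator satisfies \eqref{eq:RGES}. We use the indistinguishability argument of \cite[Prop.~2]{SM2}. Let $D^+$ be a right inverse of $D$. The solution $x_1$ with $w=0$ and the solution $x_2$ with $w=D^+(g(x_1)-g(x_2))$ produce the same data. For $\hat\chi=x_1(0)$, the bound \eqref{eq:RGES} for the first solution forces $\hat x=x_1$ on $\mathcal T$. The bound for the second solution and \eqref{eq:claim} then give the same contradiction as above, with an additional factor $\|D^+\|^2$ in the last term.

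\emph{Proof of the claim.} If $g$ has a non-convex level set, Proposition~\ref{prop:sharp}(b) with large $R_0$ gives a field with two equilibria for which $\Delta g=0$, and we are done. So let all level sets be convex. The Borsuk--Ulam theorem \cite{Ma} states that a continuous map from a sphere in $\R^n$ to $\R^p$, $p<n$, takes equal values at some antipodal pair. By convexity, $g$ is therefore constant on some segment of any prescribed length.

Put $\varrho=2\kappa/\varepsilon$ and $R_0=\varrho I$, and fix $k$. We build a periodic pair of solutions by switching between four smooth, globally Lipschitz fields, each of which satisfies \eqref{eq:L0} with weight $R_0$.

\emph{Step 1: growth.} There are $a\neq b$ with $E_I(a,b)>k|\Delta g|^2+\varepsilon r^2$, where $r=|b-a|$. Then $E_{R_0}(a,b)-\kappa r^2>\varrho k|\Delta g|^2+\kappa r^2$. By Proposition~\ref{prop:sharp}(a) and continuity, there is a field whose solutions from $a$ and $b$ satisfy
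\[
\frac d{dt}|\Delta x|^2\geq\varrho k|\Delta g|^2+\kappa|\Delta x|^2
\]
on some interval $[0,T]$ with $0<T\leq\min\{1,1/\kappa\}$. Thus $|\Delta x|^2$ reaches $e^{\kappa T}r^2$ at a time $T_1\in(0,T]$, and
\begin{equation}\label{eq:growth}
\int_0^{T_1}|\Delta g|^2\,dt\leq\frac{(e^{\kappa T}-1)r^2}{\varrho k}\leq\frac{\varepsilon Tr^2}k.
\end{equation}

\emph{Step 2: transfers.} Let $0<\tau\leq1$, and let $(a_0,b_0)$ and $(a_1,b_1)$ be pairs with $|b_1-a_1|=e^{-\kappa\tau/2}|b_0-a_0|>0$. Since $n\geq2$, there is a skew-symmetric $\Omega$ with $\|\Omega\|\leq\pi$ such that $e^\Omega$ turns the direction of $b_0-a_0$ into that of $b_1-a_1$. Put
\[
N=\Omega-\tfrac{\kappa\tau}2I,\qquad\Gamma(s)=\int_0^se^{N\sigma}\,d\sigma.
\]
The matrix $\Gamma(1)$ is invertible, because $\int_0^1e^{\mu\sigma}d\sigma\neq0$ for $|\operatorname{Im}\mu|\leq\pi$. This includes $\tau=0$, so by compactness the inverse is bounded uniformly in $\Omega$ and $\tau$. The affine field
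\[
x\mapsto\tau^{-1}\big(N(x-a_0)+\Gamma(1)^{-1}(a_1-a_0)\big)
\]
makes the left-hand side of \eqref{eq:L0} zero. Its solutions are
\[
x(s\tau)=a_0+e^{Ns}(x(0)-a_0)+\Gamma(s)\Gamma(1)^{-1}(a_1-a_0).
\]
It therefore carries $(a_0,b_0)$ to $(a_1,b_1)$ in time $\tau$. The two paths stay in a bounded set that depends only on a bound for the four points, and not on $\tau$.

\emph{Step 3: closing the cycle.} Let $g$ be constant on the segment $[a',a'+v']$, where $|v'|=e^{\kappa T/2}r$, and let $\tau<T/2$. Starting at time $T_1$, transfer the pair to $(a',a'+e^{-\kappa\tau/2}v')$. Then apply the field $\frac\kappa2(a'-x)$ for the time $T-2\tau$. It satisfies \eqref{eq:L0} and keeps both solutions on the segment, so $\Delta g=0$ in this phase. The distance is now $e^{\kappa\tau/2}r$, and a second transfer returns the pair to $(a,b)$.

During the two transfers, $|\Delta g|$ is bounded independently of $\tau$. Fix $\tau$ so small that together they contribute at most $\varepsilon Tr^2/k$ to $\int|\Delta g|^2dt$. Repeating the cycle gives a periodic pair with period $T_1+T\geq T$ and $|\Delta x|\geq r$. By \eqref{eq:growth}, the integral of $|\Delta g|^2$ over any period is at most $2\varepsilon Tr^2/k$. Splitting $[0,t]$ into periods backwards from $t$, we get
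\[
\int_0^t\lambda^{t-s}|\Delta g|^2\,ds\leq\frac{2\varepsilon Tr^2}k\sum_{j\geq0}\lambda^{jT}\leq\frac{2\varepsilon r^2}{k(1-\lambda)},
\]
since $1-\lambda^T\geq T(1-\lambda)$ for $T\leq1$.

\emph{Step 4: a single system.} Enumerate the fields used for all $k$ as $F_j$, $j\in\mathbb Z$. Let $\{\vartheta_j\}$ be a smooth, locally finite partition of unity on $\R$ with $\vartheta_j(j)=1$, and set $f(x,u)=\sum_j\vartheta_j(u_1)F_j(x)$. Each $f(\cdot,u)$ satisfies \eqref{eq:L0} by convexity. The map $f$ is globally Lipschitz in $x$, uniformly for bounded $u$, and hence admissible. Each cycle above is generated by a bounded, piecewise constant input. This proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

\begin{proof}
(a) Let $g$ be non-constant and satisfy \eqref{eq:RH}. Its level sets are convex, so it is monotone on every line. The standard argument for such functions now applies. For $t$ in the interior of the range of $g$, the sets $\{g\leq t\}$ and $\{g>t\}$ are non-empty, convex and complementary. They are therefore half-spaces. As $t$ varies, these half-spaces are nested, so they share a unit normal $c$. Hence $g(x)=\varphi(c^\top x)$ with $\varphi$ monotone. Constant maps also have this form.

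For $g$ of this form, $E_I(a,b)$ equals the corresponding quantity for $\varphi$ at $(c^\top a,c^\top b)$. Moreover, $|c^\top v|\leq|v|$, with equality for $v$ parallel to $c$. Thus \eqref{eq:RH} holds for $g$ if and only if it holds for $\varphi$.

(b) By the Cauchy--Schwarz inequality, any two values of $g$ on $[a,b]$ differ by at most $E_I(a,b)^{1/2}$. Suppose that the degree $\ell$ of $g$ is even. Then $|g(tv)-g(-tv)|=O(t^{\ell-1})$ as $t\to\infty$. Applying \eqref{eq:RH} on $[-tv,tv]$ gives $|g(tv)-g(0)|=O(t^{\ell-1})$ for every $v$, which contradicts the definition of $\ell$.

Now let $g(a+v)=g(a)$ with $v\neq0$. Then $g$ is constant on $[a,a+v]$ and, being polynomial, on the whole line $a+\R v$. Fix any $x\in\R^n$ and apply \eqref{eq:RH} to the segment from $2x-a$ to $a+2tv$. The values of $g$ at its endpoints do not depend on $t$. Since $\varepsilon$ is arbitrary, $E_I=o(t^2)$. The midpoint is $x+tv$, so the polynomial $t\mapsto g(x+tv)$ is $o(t)$ and hence constant. Consequently, $g(a)=g(b)$ if and only if $b-a$ lies in the subspace $\{v:g'(\cdot)v\equiv0\}$. Take for $C_0$ a matrix of full row rank with this kernel, and let $\varphi$ be the composition of $g$ with a right inverse of $C_0$.

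(c) Sufficiency of affinity is \cite[Th.~2]{SM}. For necessity, put $R_0=(R^{-1}+DQ^{-1}D^\top)^{-1}$, so that
\[
\min_\omega\big(|\omega|_Q^2+|z+D\omega|_R^2\big)=|z|_{R_0}^2,\qquad z\in\R^p.
\]
For $f=F(x)$, the LMI \eqref{eq:LMI} is thus equivalent to \eqref{eq:L0} with weight $R_0$. Likewise, \eqref{eq:inc} is equivalent to $2v^\top P\Delta F+\kappa|v|_P^2\leq|\Delta g|_{R_0}^2$. If the former always implies the latter, Proposition~\ref{prop:sharp}(a) yields $E_{R_0}(a,b)\leq|\Delta g|_{R_0}^2$ for all $a,b$. By \eqref{eq:var}, $g$ is then affine on every segment, and hence affine.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:riem}}\label{app:riem}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ and $\nabla$ denote the inner product and the Levi-Civita connection of the metric. For unit tangent vectors $\xi$, condition \eqref{eq:LR} reads
\begin{equation}\label{eq:cov}
2\langle\nabla_\xi F,\xi\rangle+\kappa\leq|g'\xi|_R^2.
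\end{equation}
We use the following consequences of the Cartan--Hadamard and Hessian comparison theorems \cite[Chs.~11--12]{Le}. Any two distinct points lie on a unique complete geodesic, all of whose segments are minimizing. For each point $o$, the square of $d_o=d(o,\cdot)$ is smooth and proper. Away from $o$,
\[
\Hess d_o(\xi,\xi)\geq\big(1-\langle\nabla d_o,\xi\rangle^2\big)/d_o\qquad\text{for unit }\xi.
\]

(i)$\Rightarrow$(ii). Let $\gamma:[0,r]\to\R^n$ be the unit-speed geodesic between two distinct solutions with the same output at a given time. By (i), $g'\dot\gamma=0$. The first variation formula and \eqref{eq:cov} give
\[
\dot r=\int_0^r\langle\nabla_{\dot\gamma}F,\dot\gamma\rangle\,ds\leq-\frac\kappa2r.
\]

Now suppose that (i) fails. Then there is a complete unit-speed geodesic $\gamma$ such that $g(\gamma(0))=g(\gamma(r))$ for some $r>0$, and $(g\circ\gamma)'\neq0$ on an open interval $J\subset(0,r)$.

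\emph{Step 1: a convex function that degenerates only along the segment.} Choose a smooth $\mu:[0,\infty)\to[0,\infty)$ with $\mu(t)=t$ for small and for large $t$, with $\mu=1$ on $[1,r+1]$, and with $\mu'>0$ elsewhere. Define
\[
G=G_{\gamma(-1)}+G_{\gamma(r+1)},\qquad G_o=\int_0^{d_o}\mu(t)\,dt.
\]
This function is smooth and proper. For $s\in[0,r]$,
\[
\nabla G(\gamma(s))=\big(\mu(s+1)-\mu(r+1-s)\big)\dot\gamma(s)=0.
\]
For unit $\xi$, we have $\Hess G_o(\xi,\xi)=1$ at $o$, and elsewhere
\[
\Hess G_o(\xi,\xi)\geq\mu'(d_o)\langle\nabla d_o,\xi\rangle^2+\frac{\mu(d_o)}{d_o}\big(1-\langle\nabla d_o,\xi\rangle^2\big)\geq0.
\]
In particular, $\Hess G(\xi,\xi)\geq2$ outside a compact set.

Suppose that $\Hess G(\xi,\xi)=0$ at a point $x$. Then $\xi=\pm\nabla d_o$ and $d_o(x)\in[1,r+1]$ for both centers $o$. The complete geodesic through $x$ in the direction $\xi$ thus contains both centers, so it is $\gamma$. The bounds on the two distances give $x=\gamma(s)$ and $\xi=\pm\dot\gamma(s)$ with $s\in[0,r]$.

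\emph{Step 2: the vector field.} Choose a smooth $\phi$ with $\phi(0)=\phi(r)=0$ and $\phi'=-\kappa$ outside $J$. Since $\gamma$ is an embedding, there is a smooth, compactly supported field $F_0$ with $F_0(\gamma(s))=\phi(s)\dot\gamma(s)$ for $s$ near $[0,r]$. For unit tangent vectors, set
\[
\alpha(\xi)=2\langle\nabla_\xi F_0,\xi\rangle+\kappa,\qquad\beta(\xi)=2\Hess G(\xi,\xi)+|g'\xi|^2.
\]
If $\beta(\xi)=0$, then Step~1 gives $\xi=\pm\dot\gamma(s)$ with $s\in[0,r]\setminus J$. Hence $\alpha(\xi)=2\phi'(s)+\kappa<0$. Outside a compact set of base points, $\alpha=\kappa$ and $\beta\geq4$. Applying \eqref{eq:finsler} over that compact set, we find $M>0$ with $\alpha\leq M\beta$ everywhere.

This means that $F=F_0-M\nabla G$ satisfies \eqref{eq:cov} with $R=MI$. The field is forward complete, because the proper function $G$ does not increase along solutions outside the support of $F_0$. Finally, $F$ vanishes at $\gamma(0)$ and $\gamma(r)$, which have the same output. Thus (ii) fails.
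\end{proof}

\end{document}
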